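# A Short Existence Proof for Compositional Probability Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chi proved that a countable composition system carries a compositional probability measure, for any observable measures, if the objects of each type have bounded height and a bounded number of daughters. We prove this theorem, including its version for finite measures, by one induction on height and Brouwer's theorem. A separate argument shows that, for probability measures, the bound on the number of daughters can be omitted.

## 1 Introduction

A composition system describes how objects, such as phrases or shapes, are assembled from parts that are again objects. Each object is a labeled tree and has a type, which records its label and the relation among its parts. Models of this kind were proposed for object recognition by Bienenstock, Geman and Potter [1], and were developed by Geman, Potter and Chi [4] and by Potter [5].

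A compositional probability measure gives each type a prescribed probability and shares it among the objects of that type in proportion to the product of the probabilities of their parts. Does such a measure exist? The prescription is circular, since the normalizing constant of a type depends on probabilities that may in turn depend on that constant.

Chi [3, Chapter 3, Propositions 4 and 6] proved existence for countable systems in which the height and the number of daughters are bounded within each type. He applies Schauder's theorem to a convex set of measures on objects. Most of the work goes into building this set and proving it compact, which takes an auxiliary minorizing measure, upper bounds indexed by typed tree graphs, and a tightness argument (Lemmas 4–7 of that chapter). We know of no other proof in this generality.

Our proof needs none of these constructions. We guess the normalizing constants and compute the masses of objects in order of height. Whenever a guess is smaller than the weight it has to normalize at the current height, we divide by that weight instead. The resulting masses give new guesses, and this defines a continuous map of a product of intervals into itself. At a fixed point no guess is too small, so the measure is compositional.

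We fix notation in §2 and give the whole proof in §3, followed by an extension and two examples. The extension, which removes the bound on the number of daughters for probability measures, is proved in the Appendix.

## 2 Definitions and Notations

The setting is that of [3, §§3.2–3.3].

**Convention.** For a countable set $E$, let $E^j$ be the set of strings of length $j$ over $E$, and let $E^*=\bigcup_{j\ge1}E^j$. The length of a string $\alpha^*$ is $|\alpha^*|$. For a real function $x$ we write

$$x(E)=\sum_{e\in E}x(e),\qquad \|x\|_E=\sum_{e\in E}|x(e)|,\qquad x^*(\alpha_1\cdots\alpha_j)=x(\alpha_1)\cdots x(\alpha_j).$$

Thus $\|\cdot\|_E$ is the norm of $\ell^1(E)$. If $\|x\|_E\le R$ and $\|y\|_E\le R$, then

$$\|x^*\|_{E^j}\le R^j,\qquad \|x^*-y^*\|_{E^j}\le jR^{j-1}\|x-y\|_E. \tag{2.1}$$

The second inequality follows by changing $x$ to $y$ in one factor at a time.

**Definition 1.** Fix disjoint countable sets $T$ of *terminals* and $N$ of *labels*. Let $\Theta$ consist of the finite ordered trees whose leaves carry terminals and whose other nodes carry labels. The tree with root label $l$ and string of daughter subtrees $\alpha^*=\alpha_1\cdots\alpha_j$ is written $l(\alpha^*)$. *Height* is defined by $h(\tau)=1$ for $\tau\in T$ and $h(l(\alpha^*))=1+\max_i h(\alpha_i)$.

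**Definition 2.** A *composition system* assigns to each $l\in N$ a *binding function* $B_l$ on $\Theta^*$ and a non-empty set $\mathcal S_l$ of admissible values. Its set of *objects* $\Omega$ is the smallest subset of $\Theta$ that contains $T$ and contains $l(\alpha^*)$ whenever $\alpha^*\in\Omega^*$ and $B_l(\alpha^*)\in\mathcal S_l$. The *type* of this object is $(l,B_l(\alpha^*))$, and a terminal is its own type. Each pair $(l,b)$ with $b\in\mathcal S_l$ is assumed to be the type of some object.

We write $\mathcal T$ for the set of types of objects and $\Omega_t$ for the set of objects of type $t$. Both $\Omega$ and $\mathcal T$ are countable.

**Definition 3.** Let $H_k=\{\omega\in\Omega: h(\omega)\le k\}$. For $t=(l,b)\in\mathcal T\setminus T$ and $k\ge2$, let

$$\begin{aligned}
\Omega_{t,k}&=\{\omega\in\Omega_t:\ h(\omega)=k\},\\
A_t&=\{\alpha^*\in\Omega^*:\ B_l(\alpha^*)=b\},\\
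A_{t,k}&=\{\alpha^*\in A_t:\ h(l(\alpha^*))=k\}.
\end{aligned}$$

**Remark 1.**

1. The map $\alpha^*\mapsto l(\alpha^*)$ is a bijection from $A_t$ to $\Omega_t$, and from $A_{t,k}$ to $\Omega_{t,k}$.
2. $A_{t,k}\subset H_{k-1}^*$.
3. $H_1=T$. For $k\ge2$, the set $H_k$ is the disjoint union of $H_{k-1}$ and the sets $\Omega_{t,k}$, $t\in\mathcal T\setminus T$.

**Definition 4.** *Observable measures* consist of a probability measure $Q$ with full support on $T\cup N$ and, for each $l\in N$, a probability measure $Q_l$ with support $\mathcal S_l$. Setting $Q(l,b)=Q(l)Q_l(b)$, we regard them as a single probability measure $Q$ on $\mathcal T$, positive at every type.

## 3 Compositional Measures and Their Existence

**Definition 5.** Let $Q$ be a finite measure on $\mathcal T$. A measure $P$ on $\Omega$ is *compositional* for $Q$ if $0<P^*(A_t)<\infty$ for all $t\in\mathcal T\setminus T$ and

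$$P(\omega)=\begin{cases}Q(\omega), & \omega\in T,\\[4pt] Q(t)\,\dfrac{P^*(\alpha^*)}{P^*(A_t)}, & \omega=l(\alpha^*)\in\Omega_t.\end{cases} \tag{3.1}$$

Summing (3.1) gives $P(\Omega_t)=Q(t)$. Hence $P$ is a probability measure whenever $Q$ is.

The next statement contains both Proposition 4 and Proposition 6 of [3, Chapter 3].

**Proposition 1 (Chi).** *Suppose that for every $t\in\mathcal T\setminus T$,*

$$h_t:=\sup\{h(\omega):\ \omega\in\Omega_t\}<\infty \tag{3.2}$$

*and*

$$n_t:=\sup\{|\alpha^*|:\ \alpha^*\in A_t\}<\infty. \tag{3.3}$$

*Then every finite measure $Q$ on $\mathcal T$ that is positive at every type has a compositional measure. In particular, a compositional probability measure exists for any observable measures.*

We use Brouwer's theorem [2], that a continuous map of a finite product of compact intervals into itself has a fixed point. We recall its standard extension to countable products.

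**Theorem.** *Let $K=\prod_i[0,c_i]$ be a finite or countable product of compact intervals, with the product topology. Every continuous map $F:K\to K$ has a fixed point.*

**Proof.** In the infinite case, apply Brouwer's theorem to the first $m$ coordinates, holding the others at $0$. This gives $z^{(m)}\in K$ with $F_i(z^{(m)})=z^{(m)}_i$ for $i\le m$. Since $K$ is compact and metrizable, a subsequence converges, and its limit is fixed by $F$. □

**Proof of Proposition 1.** Put

$$M=Q(\mathcal T),\qquad c_t=\sum_{j=1}^{n_t}(h_tM)^j,\qquad K=\prod_{t\in\mathcal T\setminus T}[0,c_t].$$

For $z\in K$, define $P_z$ by recursion on height. Let $P_z=Q$ on $T$, and let

$$P_z(\omega)=Q(t)\,\frac{P_z^*(\alpha^*)}{\max\{z_t,\ P_z^*(A_{t,k})\}},\qquad \omega=l(\alpha^*)\in\Omega_{t,k}. \tag{3.4}$$

The right side involves only the values of $P_z$ on $H_{k-1}$. We claim that for every $k\ge1$:

* (a) $P_z$ is well defined and strictly positive on $H_k$, and $P_z(H_k)\le kM$;
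* (b) $z\mapsto P_z$ is continuous from $K$ to $\ell^1(H_k)$.

Both are clear for $k=1$. Assume them for $k-1$, and fix $t$ with $\Omega_{t,k}\ne\emptyset$. The set $A_{t,k}$ is non-empty and consists of strings of length at most $n_t$ over $H_{k-1}$. By (2.1) and the induction hypothesis, $0<P_z^*(A_{t,k})<\infty$, and $z\mapsto P_z^*$ is continuous from $K$ to $\ell^1(A_{t,k})$.

The denominator in (3.4), which is the same for all $\omega\in\Omega_{t,k}$, is therefore finite, positive and continuous in $z$. So $P_z$ is defined and positive on $\Omega_{t,k}$, and $z\mapsto P_z$ is continuous into $\ell^1(\Omega_{t,k})$. Because the denominator is at least $P_z^*(A_{t,k})$,

$$P_z(\Omega_{t,k})\le Q(t). \tag{3.5}$$

Summing over $t$ gives $P_z(H_k)\le (k-1)M+M$, which proves (a). For (b), write

$$\|P_{z'}-P_z\|_{H_k}=\|P_{z'}-P_z\|_{H_{k-1}}+\sum_{t\in\mathcal T\setminus T}\|P_{z'}-P_z\|_{\Omega_{t,k}}.$$

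Along any sequence $z'\to z$, each term on the right tends to $0$. By (3.5), the term indexed by $t$ is at most $2Q(t)$, which is summable. Dominated convergence gives (b), and the claim follows.

Now define

$$F_t(z)=P_z^*(A_t),\qquad t\in\mathcal T\setminus T.$$

The set $A_t$ is non-empty and consists of strings of length at most $n_t$ over $H_{h_t}$. By (2.1) and the claim with $k=h_t$, the function $F_t$ is continuous and $0<F_t\le c_t$. Thus $F=(F_t)$ maps $K$ continuously into itself, and it has a fixed point $z$. At this point,

$$z_t=P_z^*(A_t)\ge P_z^*(A_{t,k})\qquad\text{for all } t \text{ and } k.$$

The denominator in (3.4) therefore equals $P_z^*(A_t)$, and $P_z$ satisfies (3.1). □

**Remark 2.**

1. The use of a fixed point theorem for this problem is due to Chi. He also observed that (3.1) is equivalent to a system of equations in the unknowns $Q(t)/P^*(A_t)$ [3, (3.4)–(3.6)], although his fixed point argument acts on measures. Inequality (2.1) and dominated convergence appear in his proof of continuity.
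2. Truncating an equation, and then checking that the truncation is inactive at a solution, is a familiar device in nonlinear analysis. What we add is the particular truncation (3.4). It keeps denominators positive even when $z_t=0$, so no minorizing measure is needed. It also yields (3.5), which takes the place of the tightness estimates.

For probability measures, Proposition 1 implies a stronger statement.

**Proposition 2.** *If (3.2) holds for every $t\in\mathcal T\setminus T$, then a compositional probability measure exists for any observable measures, whether or not (3.3) holds.*

The proof is in the Appendix. Our first example shows that the measure in Propositions 1 and 2 need not be unique.

**Example 1.** Let $T=\{a\}$, $N=\{u,v\}$ and $\mathcal S_u=\mathcal S_v=\{1\}$. Let $B_u$ equal $1$ exactly on the strings $a$ and $v(a)v(a)$, and let $B_v$ equal $1$ exactly on $a$ and $u(a)u(a)$. There are five objects. Take $Q(a)=1/21$ and $Q(u)=Q(v)=10/21$. With $x=P(u(a))$ and $y=P(v(a))$, equation (3.1) reduces to

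$$x\Big(\frac1{21}+y^2\Big)=\frac{10}{441}=y\Big(\frac1{21}+x^2\Big),$$

the two objects of height $3$ having masses $10/21-x$ and $10/21-y$. Both $(x,y)=(1/3,1/7)$ and $(x,y)=(1/7,1/3)$ are solutions. □

The second example shows that (3.3) cannot be omitted for general finite measures.

**Example 2.** Let $T=\{a\}$, $N=\{l\}$ and $\mathcal S_l=\{1\}$, and let $B_l$ equal $1$ exactly on the strings $a^j$, $j\ge1$. The type $t=(l,1)$ satisfies (3.2) but not (3.3). Any compositional measure must have $P^*(A_t)=\sum_{j\ge1}Q(a)^j$, so none exists if $Q(a)\ge1$. □

Condition (3.2) cannot be omitted even for probability measures; see [3, Chapter 3, Example 2].

## Appendix

Here we deduce Proposition 2 from Proposition 1 by restricting the number of daughters and passing to a limit. Chi uses an approximation of this kind, with height restricted instead, in [3, Chapter 3, Proposition 5].

**Proof of Proposition 2.** We may assume $\mathcal T\ne T$, so that $Q(T)<1$. Let $\Omega^{(m)}$ be the set of objects in which no node has more than $m$ daughters. It is the set of objects of a composition system: give each $B_l$ a value outside $\mathcal S_l$ on strings longer than $m$, and discard the admissible values and labels that no longer occur. Objects keep their types, and the new system satisfies (3.2) and (3.3).

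Apply Proposition 1 to the restriction of $Q$ to the remaining types, and extend the resulting measure by zero to a measure $P_m$ on $\Omega$. Then $P_m(\Omega_t)\le Q(t)$ for all $t$, so $P_m(\Omega)\le1$.

Let $w_m(\alpha^*)=P_m^*(\alpha^*)$ if $|\alpha^*|\le m$, and $w_m(\alpha^*)=0$ otherwise. For each $t\in\mathcal T\setminus T$, once $m$ is large enough that $\Omega^{(m)}$ meets $\Omega_t$, we have $P_m(\Omega_t)=Q(t)$ and

$$w_m(A_t)\,P_m(\omega)=Q(t)\,w_m(\alpha^*)\qquad\text{for all }\omega=l(\alpha^*)\in\Omega_t. \tag{A.1}$$

Both sides vanish if $\omega\notin\Omega^{(m)}$. By a diagonal argument, restrict $m$ to a subsequence along which, for all $\omega$, $t$ and $k$,

$$P_m(\omega)\to P(\omega),\qquad w_m(A_t)\to z_t\in[0,\infty],\qquad P_m(H_k)\to r_k\in[0,1].$$

Fatou's lemma gives $P(\Omega_t)\le Q(t)$ and $P(H_k)\le r_k$.

*Step 1: each $z_t$ is finite.* For $k\ge2$, summing (A.1) over $\Omega_t\cap H_k$ gives

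$$w_m(A_t)\,P_m(\Omega_t\cap H_k)\le Q(t)\sum_{j\ge1}P_m(H_{k-1})^j.$$

It is therefore enough to find $k\ge2$ with $r_{k-1}<1$ and $P_m(\Omega_t\cap H_k)\to Q(t)$. If $r_k<1$ for all $k$, take $k=h_t$. Otherwise take the least $k$ with $r_k=1$. Then $k\ge2$ because $r_1=Q(T)<1$, and the required convergence holds because $P_m(\Omega\setminus H_k)\le 1-P_m(H_k)\to0$.

*Step 2: $P$ and each $z_t$ are strictly positive.* By Step 1 we can pass to the limit in (A.1):

$$z_t\,P(\omega)=Q(t)\,P^*(\alpha^*)\qquad\text{for all }\omega=l(\alpha^*)\in\Omega_t. \tag{A.2}$$

Since $P=Q>0$ on $T$, induction on height gives $P>0$ on $\Omega$. Then (A.2) gives $z_t>0$.

*Step 3: $\|P_m-P\|_{H_k}\to0$ for every $k$.* This is clear for $k=1$. Assume it for $k-1$. We may suppose that some object $\omega_0$ has height $k$, since otherwise $H_k=H_{k-1}$. Then $r_{k-1}\le1-P(\omega_0)<1$. Fix $\rho$ with $r_{k-1}<\rho<1$. By (2.1), $P^*\in\ell^1(H_{k-1}^*)$, and for large $m$,

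$$\|w_m-P^*\|_{H_{k-1}^*}\le\|P_m-P\|_{H_{k-1}}\sum_{j\ge1}j\rho^{j-1}+\sum_{j>m}\rho^j.$$

The right side tends to $0$. Since $w_m(A_t)\to z_t\in(0,\infty)$, equations (A.1) and (A.2) give $\|P_m-P\|_{\Omega_{t,k}}\to0$ for each $t$. This norm is at most $2Q(t)$, so dominated convergence over $t$ completes the induction.

Finally, Step 3 with $k=h_t$ gives $P(\Omega_t)=\lim_m P_m(\Omega_t)=Q(t)$. Summing (A.2) over $\Omega_t$ then yields $z_t=P^*(A_t)$. Hence $0<P^*(A_t)<\infty$, and $P$ satisfies (3.1). □
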